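\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Note on the Logarithmic Overhead of\\ Group Testing-based Shapley Value Estimators}
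\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Group Testing-based estimator of the Shapley value (SV) uses only a $\Theta(1/\log N)$ fraction of its samples for each of the $N$ data points. In this note, we determine how much of this loss can be recovered by estimators that likewise add up utilities without weights. Let $\eps$ be the target $\ell_2$ error and let $n=\min\{N,1/\eps\}$. First, estimators based on the total utility of the tests containing each point have sample complexity $\Theta(N\log n/\eps^2)$. The lower bound holds for every non-adaptive design and every decoder, even with $0.99N$ dummy players. Second, suppose each point sorts the tests into $M$ buckets and is valued from its bucket sums. The sample complexity is then $\Theta(N(\log^{(k)}n)^2/\eps^2)$ for $M=2k$ and $\Theta(N\log^{(k)}n/\eps^2)$ for $M=2k+1$, where $\log^{(k)}$ is the $k$-fold logarithm. In particular, maximal sample reuse with two buckets is possible for the SV, but it needs a factor $\log n$ \emph{more} samples than group testing.
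\end{abstract}

\section{Introduction}

Data valuation assigns to each training point a share of the performance of a machine learning (ML) model. The Shapley value (SV) is a standard way to define these shares \citep{shapley1953,ghorbani2019,jia2019}. It depends on the utility of every subset of the data, and each utility evaluation requires training a model. An SV estimator is therefore judged by the number of evaluations, or \emph{tests}, that it makes.

The Group Testing-based SV estimator of \citet{jia2019} shares its tests among all $N$ points. \citet{wang2023note} simplify it with a dummy player and prove that $O(\frac{N}{\eps^2}\log N\log\frac N\delta)$ tests give $\ell_2$ error $\eps$ with probability $1-\delta$. They observe that only a $\Theta(1/\log N)$ fraction of the tests contributes to a given estimate, and they ask whether an SV estimator can reuse its samples maximally. Their model is the Maximum Sample Reuse (MSR) estimator for the Banzhaf value \citep{wang2023banzhaf}, in which each point divides all tests into two buckets. Dividing by the point's own membership does not give the SV, so they suggest using further information about the tested subset, as group testing does.

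The upper bounds have since improved. The factor $\log(N/\delta)$ comes from a union bound, which a variance bound or vector concentration avoids \citep{kolpaczki2024,li2026}. The other factor $\log N$ remains in the bounds for SVARM \citep{kolpaczki2024} and for KernelSHAP with its usual sampling distribution \citep{lundberg2017,covert2021,chen2025}. It has been removed by keeping $\Theta(N)$ separate averages for each point \citep{li2024}, and by giving each subset size its own importance weight \citep{chen2025,li2026}. The latter yields $O(\frac N{\eps^2}\log\frac1\delta)$ tests.

These results leave open whether such extra structure is needed. A better sampling design, a biased or nonlinear decoder, or more dummy players might also remove the logarithm. The closest negative results concern exact unbiasedness for a fixed update rule: the impossibility of MSR for the SV \citep{wang2023banzhaf}, and the uniqueness of the SVARM sampling distributions \citep{kolpaczki2024}. Lower bounds are also known for exact computation \citep{uribarri2026}. We know of no earlier lower bound that forces the logarithm on a whole class of approximate estimators.

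In this note, we prove matching upper and lower bounds for two such classes. Section~\ref{sec:membership} fixes the statistics that group testing collects and allows any design and any joint decoder. We show that group testing, with extreme subset sizes removed, is optimal up to a constant. Sections~\ref{sec:design} and~\ref{sec:reuse} let each point sort the tests into $M$ buckets by any rule, and find the sample complexity for every $M\ge2$. Two buckets cost a squared logarithm and three cost a logarithm. Each further pair of buckets replaces the logarithm by its own logarithm.

\section{Background}

In this section, we fix notation and recall the estimators to be compared.

\paragraph{Data Valuation and the Shapley Value.}
Let $\I=\{1,\ldots,N\}$ index the data, and let $U:2^{\I}\to[0,1]$ be a utility function. Write $x_S\in\{0,1\}^N$ for the indicator of $S$, and $\E_s$ for the average over subsets of size $s$. Collecting the coefficient of each $U(S)$ in the definition of the SV gives
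\begin{equation}\label{eq:sv}
\phi(U)=\sum_{s=0}^N\E_s[U(S)g(S)],\qquad
g_i(S):=\begin{cases}1/|S|,& i\in S,\\ -1/(N-|S|),& i\notin S.\end{cases}
\end{equation}
Let $P$ be the orthogonal projection onto the vectors with zero sum. For $0<|S|=s<N$,
\begin{equation}\label{eq:gP}
g(S)=\Big(\frac1s+\frac1{N-s}\Big)Px_S .
\end{equation}

\begin{definition}
An estimator $\widehat\phi$ is an $(\eps,\delta)$-approximation if $\Pr[\norm{\widehat\phi-\phi(U)}\le\eps]\ge1-\delta$ for every utility function $U$, where $\norm{\cdot}$ is the $\ell_2$-norm.
\end{definition}

All estimators in this note are non-adaptive: a random seed, independent of $U$, determines the tests $S_1,\ldots,S_T$. The tests need not be independent or identically distributed. Repeated tests count toward $T$, and $U(\emptyset)$ and $U(\I)$ are available for free.

\paragraph{Group Testing and MSR.}
The estimator of \citet{jia2019} draws a size $s$ with probability proportional to $\frac1s+\frac1{N-s}$, and then a uniform subset of that size. It forms the \emph{membership sums}
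\[
Y_i:=\sum_{t:\,i\in S_t}U(S_t),
\]
estimates $\phi_i-\phi_j$ by a multiple of $Y_i-Y_j$, and solves a feasibility problem. The version of \citet{wang2023note} samples from $\I\cup\{*\}$, where $*$ is a dummy player, and returns a multiple of $Y_i-Y_*$. MSR returns the average utility of the tests that contain $i$ minus that of the other tests.

\paragraph{Conventions.}
Let $\lg x:=\max\{1,\log_2x\}$, and for $k\ge1$ define
\[
n=L_0:=\min\{N,1/\eps\},\qquad L_k:=\lg L_{k-1},\qquad \Lambda_{2k}:=L_k^2,\qquad\Lambda_{2k+1}:=L_k .
\]
Throughout, we assume that $\eps\ge2^{-\sqrt N/8}$ and that $n$ exceeds a sufficiently large absolute constant. Note that $L_1=\Theta(\log N)$ when $\eps\le N^{-1/2}$, which is the norm of a vector of $N$ equal shares. We call $S$ \emph{central} if $\sqrt N\le|S|\le N-\sqrt N$, and write $\cC$ for the family of central subsets.

Our algorithms ignore extreme sizes, a device also used by \citet{lin2022}. Put
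\[
d(s):=\min\{s,N-s\},\qquad \bar d(s):=\max\{1,d(s)\},\qquad
\cK:=\{s:\ d(s)\ge\lfloor\eps^2N/256\rfloor\}.
\]

\section{Optimality of the Group Testing-based SV Estimator}\label{sec:membership}

We first ask how well one can do with the statistics that group testing collects.

\begin{definition}
In a \emph{membership-sum estimator with $r$ extra sums}, the seed determines the tests and vectors $h_1,\ldots,h_r\in\R^T$. The output is any measurable function of the seed, the sums $Y_1,\ldots,Y_N$, and the $r$ numbers $\sum_th_{l,t}U(S_t)$.
\end{definition}

The original estimator belongs to this class, whichever solver it uses. A dummy player adds one extra sum, with $h_l\in\{0,1\}^T$. The class also contains every equally weighted least squares fit of the utilities to the vectors $x_{S_t}$, with any fixed constraints or penalty. Indeed, the minimizers depend on the sampled utilities only through $Y$ and $\sum_tU(S_t)$. This covers KernelSHAP in the form studied by \citet{covert2021}, with or without paired sampling.

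\begin{theorem}\label{thm:membership}
There is a membership-sum estimator with no extra sums that is an $(\eps,1/3)$-approximation and makes $O(N\log n/\eps^2)$ tests. Conversely, let $0<\eta\le1$ and let $n$ be sufficiently large in terms of $\eta$. Every membership-sum estimator with $r\le(1-\eta)N$ extra sums that is an $(\eps,1/3)$-approximation satisfies
\[
T\ge c\,\eta^2\,\frac{N\log n}{\eps^2},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The upper bound is attained by group testing restricted to the sizes in $\cK$. The range of $r$ cannot be extended to $r=N$, because the estimator of \citet{li2026} consists of $N$ weighted sums and makes $O(N/\eps^2)$ tests.

The proof is in Appendix~\ref{app:membership}, and its idea is as follows. Tests of size about $pN$ account for a fraction of about $p$ of the Shapley weights, and they contain a given point with frequency about $p$. An unweighted sum gives them the right influence only if they are as numerous as the tests of size about $N/2$. Hence each of $\Theta(\log n)$ dyadic values of $p$ needs $\Omega(N/\eps^2)$ tests of its own.

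\section{Algorithm Design with More Buckets}\label{sec:design}

We now let a point use any information about a test when deciding where to count it.

\begin{definition}\label{def:bucket}
In an \emph{$M$-bucket estimator}, the seed determines the tests and labels $b_{t,i}\in\{1,\ldots,M\}$. Each $\widehat\phi_i$ is any measurable function of the seed and the $M$ bucket sums
\[
\sum_{t:\,b_{t,i}=b}U(S_t),\qquad b=1,\ldots,M.
\]
We require that with probability at least $0.99$ no central subset is \emph{split}; that is, $S_t=S_{t'}\in\cC$ implies $b_{t,i}=b_{t',i}$ for all $i$.
\end{definition}

The seed determines the bucket sizes, so averages may be used in place of sums. MSR has two buckets. Group testing with a dummy player has three: a test is added, subtracted or discarded according to $\ind[i\in S_t]-\ind[*\in S_t]$. SVARM and permutation sampling \citep{castro2009} also have three. Stratified SVARM \citep{kolpaczki2024} and the estimator of \citet{li2024} have $\Theta(N)$. At polynomial budgets, these methods repeat a central subset with negligible probability, so they meet the last requirement.

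\paragraph{Levels of sizes.}
Algorithm~\ref{alg:bucket} groups the sizes into $k=\lfloor M/2\rfloor$ levels and gives each level a positive and a negative bucket. Within a level, it samples sizes harmonically, as group testing does. Higher levels hold more extreme sizes. These carry little Shapley weight, so they can be sampled less often and multiplied by larger coefficients. Each level can therefore cover exponentially more dyadic scales than the previous one. Two ingredients have precedents in gradient quantization: unbiased random rounding \citep{alistarh2017}, and ranges that grow like a tower of exponentials \citep{mayekar2020}.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Utility function $U$, accuracy $\eps$, number of buckets $M\ge2$, budget $T$.}
\Output{An estimate $\widehat\phi\in\R^N$.}
$k\leftarrow\lfloor M/2\rfloor$, $R_0\leftarrow0$, $R_1\leftarrow16\lceil L_k\rceil$, and $R_{l+1}\leftarrow2^{R_l/2}$ for $1\le l<k$\;
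$A_l\leftarrow2^lR_l$ for $1\le l\le k$\;
For $s\in\cK$, let $j(s)\leftarrow\lfloor\log_2(N/\bar d(s))\rfloor$ and let $l(s)$ be the $l$ with $R_{l-1}<j(s)\le R_l$\;
$q_s\leftarrow1/(QA_{l(s)}\bar d(s))$ for $s\in\cK$, where $Q$ makes these sum to $1$\;
\For{$t=1$ \KwTo $T$}{
 Draw $s\sim q$ and a uniform subset $S_t$ of size $s$, and evaluate $U(S_t)$\;
 \For{$i\in\I$}{
  With probability $\bar d(s)|g_i(S_t)|$, set $W_{t,i}\leftarrow QA_{l(s)}\operatorname{sign}g_i(S_t)$\;
  Otherwise set $W_{t,i}\leftarrow0$ if $M$ is odd, and $W_{t,i}\leftarrow\pm QA_1$ with a fair sign if $M$ is even\;
 }
}
$\widehat\phi_i\leftarrow\frac1T\sum_tW_{t,i}U(S_t)$ for $i\in\I$\;
\caption{SV estimation with $M$ buckets, one for each possible value of $W_{t,i}$.}
\label{alg:bucket}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $M\ge2$, Algorithm~\ref{alg:bucket} with $T=\lceil2^{23}N\Lambda_M/\eps^2\rceil$ is an $M$-bucket estimator and an $(\eps,1/3)$-approximation.
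\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Sample Reuse in Bucket Estimators}\label{sec:reuse}

Algorithm~\ref{alg:bucket} is linear and its tests are independent. Our main result, proved in Appendix~\ref{app:lower}, is that no other design, bucket rule or decoder beats it by more than a constant factor.

\begin{theorem}\label{thm:lower}
For every $M\ge2$, every $M$-bucket estimator that is an $(\eps,1/3)$-approximation satisfies $T\ge2^{-40}N\Lambda_M/\eps^2$.
\end{theorem}

The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not depend on $M$. The optimal number of tests, divided by $N/\eps^2$, therefore has the following order.

\begin{center}
\begin{tabular}{lcccccc}
\toprule
Buckets & $2$ & $3$ & $4$ & $5$ & $2k$ & $2k+1$\\
\midrule
Overhead & $(\log n)^2$ & $\log n$ & $(\log\log n)^2$ & $\log\log n$ & $L_k^2$ & $L_k$\\
\bottomrule
\end{tabular}
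\end{center}

\paragraph{Maximal reuse with two buckets.}
For $M=2$, Algorithm~\ref{alg:bucket} uses every test for every point, with coefficients of one magnitude. Thus a richer bucket rule does give an SV estimator with two buckets and no discarded samples. However, every such estimator needs $\Omega(\log n)$ times as many tests as the best estimator with three buckets. For $\eps\le N^{-1/2}$, group testing with a dummy player is already optimal among the latter, since each of its coordinates is unbiased with variance $O(\log N/T)$. Discarding most of the samples is what allows it to beat every two-bucket rule.

\paragraph{The number of strata needed.}
Let $\log^*n:=\min\{k:L_k=1\}$. The overhead $\Lambda_M$ is bounded exactly when $\lfloor M/2\rfloor\ge\log^*n-O(1)$. Hence $2\log^*n-O(1)$ buckets per point are necessary and sufficient for $O(N/\eps^2)$ tests. The stratified estimators cited above keep $\Theta(N)$.

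\begin{remark}
Some condition on splitting is needed in Definition~\ref{def:bucket}. Without it, a two-bucket estimator could test every subset twice and imitate discarding by giving the copies opposite signs. Theorem~\ref{thm:membership} needs no such condition.
\end{remark}

\begin{remark}
The hard utility functions vanish outside $\cC$. Both lower bounds therefore hold under the normalization $U(\emptyset)=0$, and even if the utilities of all non-central subsets are given for free. Enumerating the smallest and largest subsets exactly does not avoid them.
\end{remark}

\section{Conclusion}

We determined, up to constant factors and at constant confidence, the sample complexity of two classes of SV estimators that extend group testing. The logarithmic overhead survives any change of design or decoder and the addition of $0.99N$ dummy players. Additional buckets reduce it through iterated logarithms. These are worst-case asymptotic statements about non-adaptive estimators with restricted summaries, and we have not optimized the constants. We do not know whether a similar hierarchy holds when membership sums from several strata are decoded jointly.

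\newpage
\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

Let $w_i(S):=g_i(S)/\binom N{|S|}$ be the coefficient of $U(S)$ in $\phi_i$. Recall $j(s)=\lfloor\log_2(N/\bar d(s))\rfloor$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] For $0<s<N$, we have $\E_sg=0$ and $\E_s[gx_S^\top]=P/(N-1)$. Every real function $f$ satisfies $\norm{\E_s[fg]}\le2(\E_sf^2)^{1/2}/\sqrt{Nd(s)}$.
\item[(b)] Every utility function satisfies $\sum_{s\notin\cK}\norm{\E_s[Ug]}\le\eps/2$.
\item[(c)] At most $4N2^{-j}$ sizes have $j(s)=j$, and the sum of $1/\bar d(s)$ over them is at most $8$. Every $s\in\cK$ has $1\le j(s)\le16L_1$.
\item[(d)] We have $\binom N{|S|}\ge2^{\sqrt N}$ for $S\in\cC$, and $\sum_{S\in\cC}w_i(S)^2\le\eps^2/N$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first identity follows from $\E_s\ind[i\in S]=s/N$. The matrix $\E_s[gg^\top]$ is invariant under permutations, annihilates the all-ones vector, and has trace $N/(s(N-s))$. Hence
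\[
\E_s[gg^\top]=\frac{N}{(N-1)s(N-s)}P\preceq\frac4{Nd(s)}P.
\]
The second identity follows from \eqref{eq:gP}, because $x_S-Px_S$ depends only on $s$. For the inequality, apply Cauchy--Schwarz to $\E_s[f\langle u,g\rangle]$ for each unit vector $u$.

(b) Let $d_0=\lfloor\eps^2N/256\rfloor$. If $d_0=0$, the sum is empty. Otherwise, sizes $0$ and $N$ contribute at most $1/\sqrt N$ each, and (a) bounds the whole sum by
\[
\frac2{\sqrt N}+\frac4{\sqrt N}\sum_{d=1}^{d_0}d^{-1/2}\le\frac{2+4(2\sqrt{d_0}-1)}{\sqrt N}\le\frac\eps2.
\]

(c) If $j(s)=j$, then $N2^{-j-1}<\bar d(s)\le N2^{-j}$, and in particular $N2^{-j}\ge1$. There are at most $2(N2^{-j}+1)\le4N2^{-j}$ such sizes, and each has $1/\bar d(s)\le2^{j+1}/N$. For $s\in\cK$, we have $\max\{1,\eps^2N/512\}\le\bar d(s)\le N/2$. Thus $1\le j(s)\le9+2\log_2n\le16L_1$.

(d) With $m=\lceil\sqrt N\rceil$, we have $\binom N{|S|}\ge\binom Nm\ge(N/m)^m\ge2^{\sqrt N}$. Thus $|w_i(S)|\le2^{-\sqrt N}$ on $\cC$. Since $\sum_S|w_i(S)|=2$, the sum of squares is at most $2\cdot2^{-\sqrt N}$. For large $N$, this is at most $2^{-\sqrt N/4}/N\le\eps^2/N$.
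\end{proof}

We handle arbitrary decoders with a small-ball form of the argument behind the van Trees inequality \citep{gill1995}, using its customary prior. Let $\rho(z):=\cos^2(\pi z/2)$ on $[-1,1]$ and $\rho(z):=0$ elsewhere. This is a continuously differentiable probability density with mean zero.

\begin{lemma}\label{lem:ball}
(a) Let $f$ be a Lipschitz, compactly supported density on $\R^m$, and let $u$ be a unit vector. If a measurable set $\mathcal A$ meets every line parallel to $u$ in length at most $2\alpha$, then $\int_{\mathcal A}f\le\alpha\int|\partial_uf|$.

(b) For every $u\in\R^m$, we have $\int|\partial_u\rho^{\otimes m}|\le\pi\norm u$.
\end{lemma}

\begin{proof}
On each line parallel to $u$, the maximum of $f$ is at most half the integral of $|\partial_uf|$. Integrating over the lines gives (a). For (b), let $z\sim\rho^{\otimes m}$. The variables $\rho'(z_l)/\rho(z_l)$ are independent and have mean zero and variance $\int_{-1}^1\pi^2\sin^2(\pi z/2)\,dz=\pi^2$. Therefore $\int|\partial_u\rho^{\otimes m}|=\E|\sum_lu_l\rho'(z_l)/\rho(z_l)|\le\pi\norm u$.
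\end{proof}

Both lower bounds use the following \emph{bands}. Let $J:=\lfloor\frac14\log_2n\rfloor$. For $1\le j\le J$, put
\begin{gather*}
p_j:=2^{-j-1},\qquad K_j:=\{s\in\mathbb Z:\ Np_j\le s<2Np_j\},\\
\cB_j^+:=\{S:|S|\in K_j\},\qquad \cB_j^-:=\{S:N-|S|\in K_j\}.
\end{gather*}
Since $p_j\ge n^{-1/4}/2$ and $n$ is large, the $2J$ bands are disjoint subfamilies of $\cC$, and
\begin{equation}\label{eq:bands}
Np_j/2\le|K_j|\le2Np_j,\qquad \eps/p_j\le2n^{-3/4},\qquad J\ge L_1/8 .
\end{equation}
In particular, taking $n$ large makes $\eps/p_j$ smaller than any prescribed constant, uniformly in $j$. Finally, let $\psi(z):=\max\{-1,\min\{1,z\}\}$.

\subsection{Proof for Theorem~\ref{thm:membership}}\label{app:membership}

\paragraph{Upper bound.}
Draw the tests independently, choosing $s\in\cK\setminus\{0,N\}$ with probability $\frac1Z(\frac1s+\frac1{N-s})$ and then a uniform subset of size $s$. By Lemma~\ref{lem:basic}(c), the normalizer satisfies $Z\le256L_1$. Return
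\[
\widehat\phi=\frac ZTPY+\frac{U(\I)-U(\emptyset)}N\mathbf 1.
\]
By \eqref{eq:sv}, \eqref{eq:gP} and Lemma~\ref{lem:basic}(b), the bias has norm at most $\eps/2$. Since $\norm{Px_S}^2=(\frac1s+\frac1{N-s})^{-1}$, we have $\E\norm{\widehat\phi-\E\widehat\phi}^2\le ZN/T$. By Markov's inequality, $T\ge2^{12}NL_1/\eps^2$ suffices.

\paragraph{Hard distributions.}
For the lower bound, set
\[
\gamma:=\eta/5,\qquad\kappa:=10^5/\sqrt\gamma,\qquad\beta:=\frac N{\kappa^2\eps^2},\qquad\tau_j:=\frac1{p_j\sqrt\beta}=\frac{\kappa\eps}{p_j\sqrt N}.
\]
Let all coordinates of $\theta\in\R^N$ and $\xi\in\R^{\cC}$ be independent with density $\rho$. Let $\cP_j$ be the distribution of the utility function that vanishes outside $\cC$ and satisfies
\[
U(S)=\frac12+\frac14\xi_S+\frac14\psi(\tau_j\langle\theta,x_S\rangle)\,\ind[S\in\cB_j^+],\qquad S\in\cC.
\]
Its values lie in $[0,1]$.

Fix the seed. Let $X$ be the $\cC\times N$ matrix whose row $S$ is $x_S^\top$ if $S$ is tested, and zero otherwise. Obtain $X_j$ from $X$ by setting the rows outside $\cB_j^+$ to zero. Let $\Gamma$ be the diagonal matrix recording how often each central subset is tested.

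Every observed sum is the inner product of $(U(S))_{S\in\cC}$ with a vector supported on the tested subsets. For the membership sums, these vectors are the columns of $\Gamma X$. Let $\cO$ be the span of all $N+r$ vectors, and let $\Pi$ be the orthogonal projection onto $\cO$.

\begin{lemma}\label{lem:hidden}
Fix the seed and $j$. Suppose that on some subspace of $\R^N$ of dimension at least $\gamma N$, every unit vector $u$ satisfies
\begin{equation}\label{eq:hidden}
\norm{\Pi X_ju}^2\le p_j^2\beta,\qquad\norm{X_ju}^2\le p_j\beta.
\end{equation}
Then $\Pr_{U\sim\cP_j}[\norm{\widehat\phi-\phi}\le\eps]\le1/20$.
\end{lemma}

\begin{proof}
Write $p=p_j$ and $\tau=\tau_j$.

\emph{Step 1: $\theta$ cannot be estimated.}
Let $y(\theta):=\psi(\tau X_j\theta)$, with $\psi$ applied to each coordinate, and let $\xi':=\xi+\Pi y(\theta)$. The observations are determined by $\Pi(\xi+y(\theta))=\Pi\xi'$, so they are functions of $\xi'$. The pair $(\theta,\xi')$ has the Lipschitz, compactly supported density
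\[
f(\theta,\xi')=\rho^{\otimes N}(\theta)\,\rho^{\otimes|\cC|}(\xi'-\Pi y(\theta)).
\]
Let $u$ be a unit vector satisfying \eqref{eq:hidden}. For almost every $\theta$, we have $\partial_uy=\tau(X_ju-HX_ju)$, where $H$ is diagonal and indicates the rows with $\tau|(X_j\theta)_S|>1$. By Chebyshev's inequality and \eqref{eq:bands}, each row is indicated with probability at most $2\tau^2Np=2\kappa^2\eps^2/p\le p$. Hence
\[
\E\norm{\Pi\partial_uy}\le\tau\norm{\Pi X_ju}+\tau\sqrt p\,\norm{X_ju}\le2.
\]
The product rule and Lemma~\ref{lem:ball}(b) now give $\int|\partial_{(u,0)}f|\le\pi+\pi\,\E\norm{\Pi\partial_uy}\le3\pi$.

Any function $\widehat\theta$ of the observations is constant on lines parallel to $(u,0)$. By Lemma~\ref{lem:ball}(a),
\[
\Pr[|\langle u,\widehat\theta-\theta\rangle|\le\alpha]\le3\pi\alpha .
\]
Apply this with $\alpha=10^{-3}$ to an orthonormal basis of the given subspace. If $\norm{\widehat\theta-\theta}^2\le\alpha^2\gamma N/2$, then at least half of these events occur. Markov's inequality gives
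\begin{equation}\label{eq:theta}
\Pr\big[\norm{\widehat\theta-\theta}\le10^{-3}\sqrt{\gamma N/2}\big]\le6\pi\cdot10^{-3}\le0.02.
\end{equation}

\emph{Step 2: an estimate of $\phi$ gives an estimate of $\theta$.}
Let $e(S):=\psi(\tau\langle\theta,x_S\rangle)-\tau\langle\theta,x_S\rangle$ on $\cB_j^+$. Extend $e$ and $\xi$ by zero to all subsets. By Lemma~\ref{lem:basic}(a) and \eqref{eq:bands},
\[
\phi(U)=\mu P\theta+\tfrac14\phi(\xi)+\tfrac14\phi(e),\qquad\mu:=\frac{\tau|K_j|}{4(N-1)}\ge\frac{\kappa\eps}{8\sqrt N}.
\]
Lemma~\ref{lem:basic}(d) gives $\E\norm{\phi(\xi)}^2\le\eps^2$. Since $|\psi(z)-z|\le z^2$ and $\E\langle\theta,x_S\rangle^4\le3|S|^2$, we have $(\E e(S)^2)^{1/2}\le4\kappa^2\eps^2/p$. By Lemma~\ref{lem:basic}(a), Minkowski's inequality and \eqref{eq:bands},
\[
(\E\norm{\phi(e)}^2)^{1/2}\le2Np\cdot\frac2{N\sqrt p}\cdot\frac{4\kappa^2\eps^2}p=\frac{16\kappa^2\eps^2}{\sqrt p}\le\eps.
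\]
Thus $\E\norm{\phi-\mu P\theta}^2\le\eps^2/4$. Also $\E\norm{\theta-P\theta}^2\le1$. With probability at least $0.98$, therefore, both $\norm{\phi-\mu P\theta}\le5\eps$ and $\norm{\theta-P\theta}\le10$. If in addition $\norm{\widehat\phi-\phi}\le\eps$, then $\widehat\theta:=\widehat\phi/\mu$ satisfies
\[
\norm{\widehat\theta-\theta}\le48\sqrt N/\kappa+10\le10^{-3}\sqrt{\gamma N/2}
\]
for large $N$. By \eqref{eq:theta}, the probability of success is at most $0.04$.
\end{proof}

\paragraph{Each band needs its own tests.}
Call a seed \emph{$j$-good} if its probability of success under $\cP_j$ exceeds $1/20$. The overall probability of success is at least $2/3$, so a seed is $j$-good with probability at least $2/3-1/20>0.6$. For each $j$, it is thus both $1$-good and $j$-good with probability at least $0.2$.

Fix such a seed, and let $T_j$ count its tests in $\cB_j^+$ with multiplicity. We claim that $T_j>\gamma\beta/8$. Suppose otherwise.

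The eigenvectors of $X_1^\top X_1$ with eigenvalue at most $p_1^2\beta=\beta/16$ span a subspace satisfying \eqref{eq:hidden} for band $1$. By Lemma~\ref{lem:hidden}, its dimension is less than $\gamma N$. Every $v$ in its orthogonal complement $\cV_1$ satisfies
\begin{equation}\label{eq:noise}
\norm{\Gamma Xv}\ge\norm{X_1v}\ge\tfrac14\sqrt\beta\,\norm v.
\end{equation}
The positive semidefinite matrix $G:=X_j^\top\Gamma X_j$ has trace at most $2Np_jT_j\le\gamma Np_j\beta/4$. Its eigenvectors with eigenvalue at most $p_j\beta/4$ therefore span a subspace $\cV_2$ of codimension at most $\gamma N$.

Let $\cV:=\cV_1\cap\cV_2$ and $\cE:=\Gamma X\cV\subseteq\cO$. By \eqref{eq:noise}, $\dim\cE=\dim\cV\ge(1-2\gamma)N$. The orthogonal complement $\cE'$ of $\cE$ in $\cO$ thus has dimension at most $r+2\gamma N$. Consequently,
\[
\cV':=\{u\in\cV:\ X_ju\perp\cE'\}\quad\text{satisfies}\quad\dim\cV'\ge N-4\gamma N-r\ge\gamma N.
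\]
Let $u\in\cV'$ be a unit vector. Then $\norm{X_ju}^2\le u^\top Gu\le p_j\beta/4$. Moreover, $\Pi X_ju\in\cE$, so
\[
\norm{\Pi X_ju}=\sup_{v\in\cV\setminus\{0\}}\frac{\langle\Gamma Xv,X_ju\rangle}{\norm{\Gamma Xv}}
=\sup_{v\in\cV\setminus\{0\}}\frac{v^\top Gu}{\norm{\Gamma Xv}}
\le\frac{p_j\beta/4}{\sqrt\beta/4}=p_j\sqrt\beta.
\]
By Lemma~\ref{lem:hidden}, the seed is not $j$-good. This contradiction proves the claim.

The bands are disjoint, so averaging over the seed gives
\[
T\ge\sum_{j=1}^J\E T_j\ge\frac{J\gamma\beta}{40}=\frac{\gamma^2}{4\cdot10^{11}}\cdot\frac{JN}{\eps^2}.
\]
Since $\gamma=\eta/5$ and $J\ge L_1/8$, the theorem follows.\qed

\subsection{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{The algorithm is well defined.}
The $R_l$ are even integers. For $l\ge1$, we have $R_l\ge16$ and hence $R_{l+1}\ge R_l+4$, so $R_l\ge4l$. By induction, $R_l\ge16L_{k-l+1}$, because $2^{8L_m}\ge2^7\cdot2^{L_m}\ge16L_{m-1}$ for $m\ge1$. Thus $R_k\ge16L_1$, and every $s\in\cK$ has a level by Lemma~\ref{lem:basic}(c). The rounding probabilities are valid since $|g_i(S)|\le1/\bar d(|S|)$.

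The possible values of $W_{t,i}$ are $\pm QA_1,\ldots,\pm QA_k$, together with $0$ when $M$ is odd. Hence $\widehat\phi_i$ is a linear function of at most $M$ bucket sums. By Lemma~\ref{lem:basic}(d), some central subset is drawn twice with probability at most $T^22^{-\sqrt N}$. This is below $0.01$ for large $N$, since $T\le2^{24}N(\log_2N)^22^{\sqrt N/4}$.

\paragraph{Bias and variance.}
For $|S_t|=s$, we have $\E[W_{t,i}\mid S_t]=g_i(S_t)/q_s$. Thus $\E\widehat\phi=\sum_{s\in\cK}\E_s[Ug]$, which is within $\eps/2$ of $\phi$ by Lemma~\ref{lem:basic}(b).

Lemma~\ref{lem:basic}(c) gives $Q\le\sum_l8R_l/A_l\le8$. Also $\E_s|g_i|\le2/N$. For odd $M$, the count of sizes in Lemma~\ref{lem:basic}(c) gives
\begin{align*}
\E W_{t,i}^2=Q\sum_{s\in\cK}A_{l(s)}\E_s|g_i|
&\le8Q\sum_{l=1}^kA_l2^{-R_{l-1}}\\
&\le64\Big(2R_1+\sum_{l=2}^k2^{l-R_{l-1}/2}\Big)\le64(2R_1+2)\le2^{13}L_k,
\end{align*}
where we used $R_1\le32L_k$. For even $M$, replacing the zeros by random signs adds at most $(QA_1)^2\le2^{18}L_k^2$. In both cases $\E W_{t,i}^2\le2^{19}\Lambda_M$. The tests are independent, so
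\[
\E\norm{\widehat\phi-\E\widehat\phi}^2\le2^{19}N\Lambda_M/T\le\eps^2/16.
\]
By Markov's inequality, $\norm{\widehat\phi-\E\widehat\phi}\le\eps/2$ with probability at least $3/4$.\qed

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We first prove a deterministic statement about coefficients that take few values. We then show that an accurate estimator, linear or not, produces such coefficients. Write $z_+=\max\{z,0\}$.

\begin{lemma}\label{lem:tower}
Let $W_1,\ldots,W_T\in\R$ take at most $M$ distinct values, and suppose $\frac1T\sum_tW_t^2\le V$. Suppose that for each sign $\sigma\in\{+,-\}$ there are sets $\cT^{\sigma,1},\ldots,\cT^{\sigma,J}\subseteq\{1,\ldots,T\}$ with
\begin{equation}\label{eq:tower}
\sum_{j=1}^J\frac{|\cT^{\sigma,j}|}{Tp_j}\le4,\qquad\text{and}\qquad
\frac1T\sum_{t\in\cT^{\sigma,j}}(\sigma W_t)_+\ge\frac{p_j}8\quad\text{for all }j.
\end{equation}
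Then $V\ge2^{-20}\Lambda_M$.
\end{lemma}

\begin{proof}
Fix $\sigma$, and let $a_1<\cdots<a_h$ be the distinct positive values of $\sigma W_t$. The condition for $j=1$ gives $\frac1T\sum_t(\sigma W_t)_+\ge1/32$. Hence
\begin{equation}\label{eq:first}
h\ge1,\qquad\sqrt V\ge1/32,\qquad a_1\le32V.
\end{equation}
By the first condition in \eqref{eq:tower}, for every integer $1\le m\le J$ there is a $j\le m$ with
\begin{equation}\label{eq:light}
|\cT^{\sigma,j}|\le4Tp_j/m.
\end{equation}
Taking $m=J$ gives $p_j/8\le4a_hp_j/J$, so $a_h\ge J/32$. Let $h'\le h$ be the first index with $64a_{h'}\ge J$.

For $l<h'$, apply \eqref{eq:light} with $m=\lceil64a_l\rceil\le J$. For the resulting $j$, the values at most $a_l$ contribute at most $4a_lp_j/m\le p_j/16$ to the second expression in \eqref{eq:tower}. The values at least $a_{l+1}$ must therefore contribute at least $p_j/16$. It follows that $V\ge a_{l+1}p_j/16\ge a_{l+1}2^{-m-5}$, and so
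\begin{equation}\label{eq:growth}
a_{l+1}\le64V\,2^{64a_l}.
\end{equation}

Put $y_l:=2^{10}\max\{a_l,\sqrt V\}$, so that $y_l\ge32$. For $l<h'$, \eqref{eq:growth} gives
\[
y_{l+1}\le\max\Big\{\frac{y_l^2}{16}\,2^{y_l/16},\ y_l\Big\}\le2^{y_l},
\]
and hence $y_l\ge\lg y_{l+1}$. Since $y_{h'}\ge16J\ge L_1$, we obtain $y_1\ge L_{h'}\ge L_h$. That is,
\begin{equation}\label{eq:key}
\max\{a_1,\sqrt V\}\ge2^{-10}L_h.
\end{equation}
By \eqref{eq:first}, the left side is at most $32V$. Therefore $V\ge2^{-15}L_h$.

It remains to choose $\sigma$.
\begin{itemize}
\item If $M=2k+1$, some sign has $h\le k$. Then $V\ge2^{-15}L_k$.
\item If $M=2k$ and some sign has $h\le k-1$, then $V\ge2^{-15}L_{k-1}\ge2^{-16}L_k^2$, because $(\lg x)^2\le2x$ for $x\ge1$.
\item Otherwise $M=2k$ and each sign has exactly $k$ values, so no $W_t$ is zero. Choose the sign of a value of least modulus. Then $a_1\le\sqrt V$, and \eqref{eq:key} gives $V\ge2^{-20}L_k^2$.\qedhere
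\end{itemize}
\end{proof}

Now suppose that an $M$-bucket estimator has $T<2^{-40}N\Lambda_M/\eps^2$. We construct a distribution of utility functions on which it succeeds with probability at most $0.21$.

\paragraph{Hard distribution.}
We need utilities that are bounded and also exactly affine in each parameter, so we use a multilinear extension \citep{owen1972}. Let $\lambda:=1/(20\sqrt N)$. For $S\subseteq\I$ and $\theta\in[-1,1]^N$, define
\[
F_S(\theta):=\E\,\psi\Big(\lambda\sum_{l\in S}z_l\Big)\in[-1,1],
\]
where the $z_l\in\{-1,1\}$ are independent with $\E z_l=\theta_l$. This function is affine in each $\theta_i$. If $i\notin S$, then $\partial_iF_S=0$. If $i\in S$, then with $\Sigma:=\sum_{l\in S\setminus\{i\}}z_l$,
\begin{equation}\label{eq:derivative}
\partial_iF_S=\tfrac12\,\E[\psi(\lambda\Sigma+\lambda)-\psi(\lambda\Sigma-\lambda)]\in[0,\lambda].
\end{equation}
The difference in brackets equals $2\lambda$ when $\lambda|\Sigma|\le1/2$. If $\theta\sim\rho^{\otimes N}$, then the $z_l$ are unconditionally independent fair signs. For $i\in S$ and $|S|\in K_j$, Chebyshev's inequality therefore gives
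\begin{equation}\label{eq:unclipped}
\E_\theta[1-\partial_iF_S/\lambda]\le4\lambda^2|S|\le p_j/50.
\end{equation}

Write $S^+:=S$ and $S^-:=\I\setminus S$. Draw $\xi\in\R^{\cC}$ and one vector $\theta^{\sigma,j}\in\R^N$ for each band, with all coordinates independent with density $\rho$. Set $U=0$ outside $\cC$, and
\[
U(S)=\frac12+\frac14\xi_S+\frac14\sum_{\sigma,j}\ind[S\in\cB_j^\sigma]\,F_{S^\sigma}(\theta^{\sigma,j}),\qquad S\in\cC.
\]
The bands are disjoint, so the values lie in $[0,1]$.

Fix $i$, and let $\theta_{-i}$ denote all the $\theta_l^{\sigma,j}$ with $l\ne i$. If $S^\sigma$ is uniform of size $s$, then it contains $i$ with probability $s/N$, and in that case $g_i(S)=\sigma/s$. By \eqref{eq:sv},
\[
\frac{\partial\phi_i}{\partial\theta_i^{\sigma,j}}=\sigma\,\frac{\lambda|K_j|}{4N}\,\chi_i^{\sigma,j},\qquad
\chi_i^{\sigma,j}:=\frac1{\lambda|K_j|}\sum_{s\in K_j}\E_s\big[\partial_iF_S(\theta^{\sigma,j})\mid i\in S\big].
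\]
The number $\chi_i^{\sigma,j}\in[0,1]$ depends only on $\theta_{-i}$. By \eqref{eq:unclipped} and Markov's inequality, it is below $1/2$ with probability at most $p_j/25$. Since $2\sum_jp_j\le1$, a union bound and \eqref{eq:bands} show that, with probability at least $0.96$ over $\theta_{-i}$,
\begin{equation}\label{eq:signal}
\sigma\,\frac{\partial\phi_i}{\partial\theta_i^{\sigma,j}}\ge\frac{\lambda p_j}{16}\qquad\text{for all }\sigma,j.
\end{equation}

\paragraph{Typical points.}
Fix a seed for which no central subset is split. Non-central tests contribute zero to every bucket, so we delete them and let $T$ denote the number of remaining tests. If none remains, we insert one central test that the estimator ignores. The assumed bound on $T$ still holds.

Let $\cT_i^{\sigma,j}:=\{t:\ S_t\in\cB_j^\sigma,\ i\in S_t^\sigma\}$. A test in $\cB_j^\sigma$ belongs to this set for at most $2Np_j$ points $i$. Hence
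\[
\sum_{i\in\I}\sum_{\sigma,j}\frac{|\cT_i^{\sigma,j}|}{Tp_j}\le2N.
\]
Call $i$ \emph{typical} if its inner sum is at most $4$. At least $N/2$ points are typical.

\paragraph{From an arbitrary decoder to linear coefficients.}
Fix a typical $i$ and a value of $\theta_{-i}$ satisfying \eqref{eq:signal}. The remaining variables $\zeta:=(\xi,(\theta_i^{\sigma,j})_{\sigma,j})$ are independent with density $\rho$. Every $U(S)$ is affine in $\zeta$, and hence so are $\phi_i$ and the $M$ bucket sums of $i$. Let $D$ be the distance from $\nabla_\zeta\phi_i$ to the span of the gradients of these sums. We claim that
\begin{equation}\label{eq:distance}
D>200\,\eps/\sqrt N.
\end{equation}
Suppose otherwise. Then there are numbers $W_t$, depending on $t$ only through $b_{t,i}$, such that
\begin{equation}\label{eq:residual}
\Big\lVert\nabla_\zeta\Big(\frac1T\sum_tW_tU(S_t)-\phi_i\Big)\Big\rVert\le\frac{200\,\eps}{\sqrt N}.
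\end{equation}

The coordinate of this gradient at $\xi_S$ is $\frac14\big(\frac1T\sum_{t:S_t=S}W_t-w_i(S)\big)$. No central subset is split, so all $W_t$ with $S_t=S$ are equal. The triangle inequality and Lemma~\ref{lem:basic}(d) give
\[
\frac1{T^2}\sum_tW_t^2\le\sum_{S\in\cC}\Big(\frac1T\sum_{t:S_t=S}W_t\Big)^2\le\frac{801^2\eps^2}N.
\]
Thus $\frac1T\sum_tW_t^2\le V:=2^{20}T\eps^2/N$.

Next consider the coordinate at $\theta_i^{\sigma,j}$. By \eqref{eq:derivative}, \eqref{eq:signal}, \eqref{eq:residual} and \eqref{eq:bands},
\[
\frac\lambda{4T}\sum_{t\in\cT_i^{\sigma,j}}(\sigma W_t)_+
\ \ge\ \frac\sigma{4T}\sum_{t\in\cT_i^{\sigma,j}}W_t\,\partial_iF_{S_t^\sigma}(\theta^{\sigma,j})
\ \ge\ \lambda\Big(\frac{p_j}{16}-4000\,\eps\Big)\ \ge\ \frac{\lambda p_j}{32}.
\]
Since $i$ is typical, both conditions in \eqref{eq:tower} hold. Lemma~\ref{lem:tower} gives $V\ge2^{-20}\Lambda_M$, which contradicts the assumed bound on $T$. This proves \eqref{eq:distance}.

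\paragraph{Probability of success.}
Let $u$ be the unit vector along the component of $\nabla_\zeta\phi_i$ orthogonal to the gradients of the bucket sums. On a line parallel to $u$, the estimate $\widehat\phi_i$ is constant and $\phi_i$ has slope $D$. By Lemma~\ref{lem:ball} and \eqref{eq:distance},
\[
\Pr_\zeta\big[|\widehat\phi_i-\phi_i|\le2\eps/\sqrt N\big]\le\frac{2\pi\eps}{D\sqrt N}\le\frac\pi{100}.
\]
Averaging over $\theta_{-i}$, each typical point has error at most $2\eps/\sqrt N$ with probability at most $0.04+\pi/100<0.1$.

If $\norm{\widehat\phi-\phi}\le\eps$, then at most $N/4$ points have error above $2\eps/\sqrt N$. At least half of the typical points then have error at most $2\eps/\sqrt N$. By Markov's inequality, this has probability at most $0.2$. Seeds that split a central subset add at most $0.01$. Hence the estimator succeeds with probability at most $0.21$ on some fixed utility function, and it is not an $(\eps,1/3)$-approximation.\qed

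\end{document}
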